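# Projected Epistemic Bellman Operators: Which Mean-Field Gaussian Backups Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

The Epistemic Bellman Operator models target updates in Bayesian Q-learning, and it is a contraction on distributions over Q-values. An algorithm that stores Gaussians, however, must refit a Gaussian after every maximization over actions. We determine when convergence survives this step, for tabular problems, a fixed data set and independent Gaussian Q-values. We allow every fitting rule that commutes with changes of reward units and becomes exact when one action dominates. Continuity is not assumed.

If such a rule converges on all problems, then it propagates an upper confidence bound exactly: for some $c\ge0$, its output mean $m$ and standard deviation $\nu$ satisfy $m+c\nu=\max_a(\mu_a+c\sigma_a)$. Among rules whose mean depends on the input variances, convergence on all problems is equivalent to monotonicity in the two endpoints of a confidence interval. Moment matching, the Laplace approximation and all differentiable rules therefore have several fixed points on some problems.

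For moment matching with $A$ actions, the critical discount is $\Theta(1/\sqrt{\log A})$, and it lies between $0.707$ and $0.9$ for two actions. Our lower and upper bounds also hold with a full covariance matrix, and above the upper bound it is PPAD-hard to find an approximate fixed point. Finally, we give a rule that contracts at every discount and matches the mean of the maximum to any prescribed fraction of the largest input standard deviation.

## 1 Introduction

Model-free Bayesian reinforcement learning keeps a distribution over Q-values and uses it to explore. The regression targets are themselves uncertain, so inference alternates with updates of a target distribution. The result deserves to be called a posterior only if this alternation has a limit that does not depend on the initialization.

Van der Vaart, Spaan and Yorke-Smith [1] formalized the alternation as an Epistemic Bellman Operator (EBO) and proved that it is a Wasserstein contraction. They also observed that practical methods return to a restricted model class after each step. This class is often Gaussian [2, 3], and the maximum of Gaussian Q-values is not Gaussian. The contraction theorem does not cover the return to the model class. In distributional reinforcement learning, the corresponding gap was closed for policy evaluation by showing that the standard projections preserve contraction [4, 5].

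For epistemic uncertainty, the answer turns out to be different. We study all ways of replacing a maximum of independent Gaussians by a Gaussian, subject to two conditions: the rule commutes with changes of reward units, and it becomes exact when one action dominates. For tabular problems with a fixed data set, we prove the following.

- **A characterization.** A rule whose mean depends on the variances converges on all problems if and only if it is monotone in the endpoints of a confidence interval. Every rule that converges on all problems propagates an upper confidence bound exactly. This excludes all differentiable rules.
- **A sharp threshold.** Each rule whose mean depends on the variances has a critical discount. Below it, convergence is geometric, uniformly over problems. Above it, some problem has two fixed points.
- **Bounds for moment matching.** With either diagonal or full covariance, moment matching can fail at $\gamma=0.9$ with two actions, and at $\gamma=O(1/\sqrt{\log A})$ with $A$ actions. This order is tight. At these discounts, finding an approximate fixed point is PPAD-hard.
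- **A convergent replacement.** No rule that converges on all problems returns the exact mean of the maximum. We construct one whose error in this mean is an arbitrarily small fraction of the largest input standard deviation.

## 2 Background

### 2.1 Markov Decision Processes

Fix an integer $A\ge2$. We consider finite Markov Decision Processes (MDPs) in which every state has either one action or $A$ actions. Rewards are $R_{sa}\in\mathbb R$, the discount is $\gamma\in(0,1)$, and transition probabilities satisfy $\sum_{s'}T_{sas'}\le1$. Missing probability means termination. The Bellman optimality operator is

$$(BQ)_{sa}=R_{sa}+\gamma\sum_{s'}T_{sas'}\max_{a'}Q_{s'a'}.$$

### 2.2 Epistemic Bellman Operators

A data set determines estimates $R,T$ and a local uncertainty $\tau_{sa}>0$ for each state-action pair. Like visit counts, the $\tau_{sa}$ may vary between pairs. We call $(R,T,\tau,\gamma)$ a *problem*. Its EBO is

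$$\mathcal BP=\mathrm{Law}(BQ+\epsilon),\qquad Q\sim P,\quad \epsilon\sim\mathcal N(0,\mathrm{diag}(\tau^2)),$$

with $Q$ and $\epsilon$ independent. By [1, Theorem 4.2], $\mathcal B$ is a $\gamma$-contraction in the $p$-Wasserstein distance induced by $\|\cdot\|_\infty$, for every $p\in[1,\infty)$.

### 2.3 Gaussian Value Distributions

We identify $\mathcal N(\mu,\sigma^2)$ with the point $(\mu,\sigma)$ of $\mathcal X=\mathbb R\times(0,\infty)$. We call $\sigma$ the *scale* and write $\mathbf e=(1,0)$. A *mean-field* Gaussian over Q-values has independent coordinates, so it is a family $x=(x_{sa})$ of points of $\mathcal X$. We use the norm $\|x\|=\max_{s,a}|x_{sa}|$, where $|\cdot|$ is Euclidean. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 3 Problem Statement

### 3.1 Problems with the Projection Step

Sums of independent Gaussians are Gaussian, so the marginals of $\mathcal BP$ leave the Gaussian family only because of the maximum. A backup rule specifies how to return.

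**Definition 3.1 (Backup rule).** A *backup rule* is a map $G=(m,\nu):\mathcal X^A\to\mathcal X$ with two properties.

- **(E)** $G(tx_1+b\mathbf e,\dots,tx_A+b\mathbf e)=tG(x_1,\dots,x_A)+b\mathbf e$ for all $t>0$ and $b\in\mathbb R$.
- **(D)** $G(x)\to x_a$ when $x_a$ and all scales are held fixed and all other means tend to $-\infty$.

The rule is *blind* if $m$ does not depend on the input scales.

Here are three examples, with $V$ the maximum of independent $X_a\sim\mathcal N(\mu_a,\sigma_a^2)$.

- *Moment matching* returns the mean and standard deviation of $V$ [6].
- The *Laplace rule* returns the smallest global mode of the density $p$ of $V$, with scale $(-(\log p)'')^{-1/2}$ at that mode. If the curvature vanishes, it uses scale $\max_a\sigma_a$.
- The *weighted rule* returns $\sum_a\mathbb P(X_a=V)\,x_a$. Its mean is the estimator of [7].

**Definition 3.2 (Projected EBO).** Given a mean-field Gaussian $x$, let $(m_s,\nu_s)=G(x_{s1},\dots,x_{sA})$. At a state with one action, let $(m_s,\nu_s)=x_{s1}$. The projected EBO is

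$$(F_Gx)_{sa}=\Big(R_{sa}+\gamma\sum_{s'}T_{sas'}m_{s'},\ \Big[\tau_{sa}^2+\gamma^2\sum_{s'}T_{sas'}^2\nu_{s'}^2\Big]^{1/2}\Big).\tag{1}$$

For moment matching, $F_G$ is exactly $\mathcal B$ followed by matching the mean and variance of each coordinate.

Following the requirement in [1] for a well-defined posterior, we call $G$ *sound* if, on every problem, the iterates of $F_G$ converge to one fixed point from every initialization. We ask which rules are sound.

### 3.2 Where Can Instability Come From?

Moment matching looks harmless. For fixed scales, $m$ is monotone and non-expansive in the means. The output scale never exceeds the largest input scale.

The difficulty is the interaction between the two. When a safe action competes with an uncertain one, a change of means changes the output scale. When two uncertain actions compete, a change of scales changes the output mean. Appendix A.3 exhibits three consecutive backups that multiply a small perturbation by at least $1.38$, before discounting. Since $1.38\cdot0.9^3>1$, a discount of $0.9$ does not compensate. The next section shows that very few rules avoid this effect.

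## 4 Sound Backup Rules

Our first result shows that uniqueness of fixed points already forces uniform convergence at all smaller discounts. Let $U(\gamma)$ be the statement that $F_G$ has at most one fixed point on every problem with discount $\gamma$. Define the *critical discount*

$$\gamma_G=\sup\{\gamma\in(0,1):U(\gamma)\},\qquad \sup\emptyset=0.$$

All proofs are in Appendix A.

**Theorem 4.1 (Critical discount).** *Let $G$ be a backup rule that is not blind.*

*(a) If $\gamma<\gamma_G$, then $G$ is Lipschitz, and for every $\theta\in(\gamma/\gamma_G,1)$ there is a constant $C$ such that*

$$\|F_G^kx-F_G^kx'\|\le C\theta^k\|x-x'\|$$

*for all $k,x,x'$ and all problems with discount $\gamma$. The iterates converge to a unique fixed point.*

*(b) If $\gamma>\gamma_G$, then some problem with discount $\gamma$ has two fixed points and an orbit of period two.*

Next we identify the rules with $\gamma_G=1$. For $c_+,c_-\ge0$, define the *interval order* on $\mathcal X$ by

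$$(\mu,\sigma)\preceq(\mu',\sigma')\iff \mu+c_+\sigma\le\mu'+c_+\sigma'\ \text{ and }\ \mu-c_-\sigma\le\mu'-c_-\sigma'.$$

A rule is *monotone* for this order if $x_a\preceq x_a'$ for all $a$ implies $G(x)\preceq G(x')$.

**Theorem 4.2 (Characterization).** *For a backup rule $G$ that is not blind, the following are equivalent.*

1. *$G$ is sound.*
2. *$F_G$ has at most one fixed point on every problem.*
3. *$G$ is monotone for an interval order with $c_+>0$ and $c_-\ge0$.*

*For any backup rule that satisfies condition 3, $F_G$ is a $\gamma$-contraction in the norm*
$$\|x\|_c=\max_{s,a}\max\{|\mu_{sa}+c_+\sigma_{sa}|,\ |\mu_{sa}-c_-\sigma_{sa}|\}.$$

Monotonicity leaves no freedom in the upper endpoint. The resulting identity holds for blind rules as well.

**Theorem 4.3 (Upper confidence bounds).** *Let $G$ be any backup rule such that $F_G$ has at most one fixed point on every problem. Then there is a constant $c\ge0$ with*

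$$m(x)+c\,\nu(x)=\max_a(\mu_a+c\,\sigma_a)\qquad\text{for all }x\in\mathcal X^A.\tag{2}$$

Optimism is usually adopted in order to explore. Here the upper confidence backup, with the greedy backup as the case $c=0$, is forced by the requirement that the posterior be well defined.

**Corollary 4.4.** *A backup rule has two fixed points on some problem, at every discount sufficiently close to one, in each of the following cases.*

*(a) The map $t\mapsto G((t,1),(0,1),\dots,(0,1))$ is differentiable at $t=0$. This includes moment matching, the Laplace rule and the weighted rule.*

*(b) The rule returns the exact mean $m=\mathbb E\max_aX_a$, whatever scale it returns.*

Damping the parameters or updating coordinates asynchronously preserves all fixed points, so neither restores a unique limit.

## 5 Moment Matching

One might suspect that these failures come from discarding correlations. We therefore consider two operators. The *diagonal operator* is (1) with moment matching. The *full operator* maps a multivariate Gaussian $P$ to the Gaussian with the same mean vector and covariance matrix as $\mathcal BP$.

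A *$\delta$-fixed point* of either operator is a Gaussian in its domain whose mean vector and covariance matrix change by at most $\delta$ in every entry when the operator is applied. Let $b_A=\Phi^{-1}(2^{-1/(A-1)})$, and put

$$\underline\gamma_A=\max\Big\{\frac1{\sqrt A},\ \frac1{\sqrt{3+4\log A}}\Big\},\qquad \overline\gamma_A=\min\Big\{1.38^{-1/3},\ \frac{2\sqrt3}{b_A}\Big\},$$

where $1/b_2=\infty$. Since $b_A\sim\sqrt{2\log A}$, both quantities are $\Theta(1/\sqrt{\log A})$. Also $\underline\gamma_2>0.707$, and $\overline\gamma_A<0.9$ for every $A$.

**Theorem 5.1 (Moment matching).** *The following hold for both the diagonal and the full operator.*

*(a) If $\gamma<\underline\gamma_A$, the iterates converge geometrically to a unique fixed point on every problem.*

*(b) If $\gamma>\overline\gamma_A$, some problem has two fixed points. On another problem, the iterates fail to converge from a nonempty open set of initializations.*

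*(c) For fixed $A$ and fixed rational $\gamma\in(\overline\gamma_A,1)$, there is a constant $\delta>0$ such that finding a $\delta$-fixed point is PPAD-hard, even when rewards and noise levels are bounded by a constant.*

On the same problems, one can sample approximately from the fixed point of the exact EBO by iterating $Q\leftarrow BQ+\epsilon$. The hardness is introduced by the Gaussian approximation.

## 6 A Convergent Gaussian Backup

Theorem 4.2 also tells us how to design a sound rule. The simplest choice takes the maximum of each interval endpoint, in the spirit of interval dynamic programming [8]. One can stay much closer to the Bayesian mean.

Fix $c>0$, and let $\tilde g_1,\dots,\tilde g_A$ be independent standard normals clipped to $[-c,c]$. Define

$$m(x)=\mathbb E\max_a(\mu_a+\sigma_a\tilde g_a),\qquad \nu(x)=\frac1c\Big[\max_a(\mu_a+c\sigma_a)-m(x)\Big].\tag{3}$$

**Proposition 6.1.** *Equation (3) defines a sound backup rule whose projected EBO is a $\gamma$-contraction in $\|\cdot\|_c$, with $c_+=c$ and $c_-=0$. Its mean satisfies*

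$$\big|m(x)-\mathbb E\max_aX_a\big|\le Ae^{-c^2/2}\max_a\sigma_a.$$

The rule gives up matching the variance. Its scale is the one that (2) dictates once the mean and $c$ are chosen.

## 7 Related Work

The closest work is [1], which treats the unprojected operator. Fellows et al. [9] study posteriors over Bellman operators and their consistency. Guo et al. [10] point out that likelihoods built from moving targets make the posterior hard to interpret, and construct a different likelihood.

Bayesian Q-learning [11] and assumed density filtering Q-learning [2] keep independent parametric beliefs and update them online. Their convergence results concern infinitely many visits, and those of [2] assume that the variances vanish. Wasserstein Q-learning [12] propagates uncertainty through barycenters. These online updates differ from (1). We study a fixed data set, for which uncertainty persists.

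For scalar values, non-expansion is the classical sufficient condition for convergence [13, 14], and the Boltzmann backup is a known example with several fixed points [15]. That mechanism does not explain the failure of moment matching, whose mean is non-expansive in the input means.

The link between monotonicity and contraction is due to Blackwell [16] and to Crandall and Tartar [17], and our sufficiency proof is Blackwell's argument. The new part is the converse. No order or norm is given in advance, and we derive the order from uniqueness of fixed points. Our hardness proof reduces from the Pure-Circuit problem of Deligkas et al. [18].

## 8 Conclusion

The contraction property of the EBO rarely survives a mean-field Gaussian approximation. Among backup rules that let uncertainty affect the mean, it survives exactly for those that are monotone in a confidence interval. Moment matching fails at ordinary discounts, even with all covariances retained.

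These are worst-case results for tabular problems. The counterexamples use stochastic transitions and unequal noise levels, and they do not show that a particular deep agent fails on a particular benchmark. We have not determined the exact critical discount of moment matching, or characterized all sound rules with full covariance.

## References

[1] P. R. van der Vaart, M. T. J. Spaan, and N. Yorke-Smith. Epistemic Bellman operators. *EWRL*, 2024. A later version appears in *AAAI*, 2025.

[2] H. Jeong, C. Zhang, G. J. Pappas, and D. D. Lee. Assumed density filtering Q-learning. arXiv:1712.03333.

[3] S. Schmitt, J. Shawe-Taylor, and H. van Hasselt. Exploration via epistemic value estimation. *AAAI*, 2023.

[4] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

[5] W. Dabney, M. Rowland, M. G. Bellemare, and R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.

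[6] C. E. Clark. The greatest of a finite set of random variables. *Operations Research*, 9(2), 1961.

[7] C. D'Eramo, M. Restelli, and A. Nuara. Estimating maximum expected value through Gaussian approximation. *ICML*, 2016.

[8] R. Givan, S. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122, 2000.

[9] M. Fellows, K. Hartikainen, and S. Whiteson. Bayesian Bellman operators. *NeurIPS*, 2021.

[10] J. Guo, C. W. Ho, and S. S. Singh. Bayesian learning of the optimal action-value function in a Markov decision process. arXiv:2505.01859.

[11] R. Dearden, N. Friedman, and S. Russell. Bayesian Q-learning. *AAAI*, 1998.

[12] A. M. Metelli, A. Likmeta, and M. Restelli. Propagating uncertainty in reinforcement learning via Wasserstein barycenters. *NeurIPS*, 2019.

[13] G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

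[14] M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.

[15] K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

[16] D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36, 1965.

[17] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78, 1980.

[18] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[19] C. Houdré, V. Pérez-Abreu, and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *Journal of Fourier Analysis and Applications*, 4, 1998.

[20] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

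## A Proofs

### A.1 The Critical Discount

Fix $G$ and $\gamma$. We compare two runs of the same computation. Two points $(\mu,\sigma)$ and $(\mu',\sigma')$ are recorded as the *pair* $(d,\sigma,\sigma')$, with $d=\mu'-\mu$. We omit $\mu$ because a reward can set it freely. Define *state pairs* and *action pairs* as the smallest classes with the following properties.

- **(P0)** Every $(d,\sigma,\sigma)$ with $|d|\le1$ and $\sigma>0$ is a state pair, called a *source*.
- **(P1)** Take finitely many state pairs $(d_j,\sigma_j,\sigma_j')$, possibly repeated, weights $T_j\ge0$ with $\sum_jT_j\le1$, and $\tau>0$. Then the following is an action pair:
$$\Big(\gamma\sum_jT_jd_j,\ \Big[\tau^2+\gamma^2\sum_jT_j^2\sigma_j^2\Big]^{1/2},\ \Big[\tau^2+\gamma^2\sum_jT_j^2\sigma_j'^2\Big]^{1/2}\Big).$$
- **(P2)** Every action pair is a state pair. Given $A$ action pairs $(d_a,\sigma_a,\sigma_a')$ and any $\mu_a\in\mathbb R$, the points $G((\mu_a,\sigma_a)_a)$ and $G((\mu_a+d_a,\sigma_a')_a)$ form a state pair.

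By induction, both classes are closed under the *swap* $(d,\sigma,\sigma')\mapsto(-d,\sigma',\sigma)$. Every $(d,\sigma,\sigma)$ with $|d|\le\gamma$ is an action pair: apply (P1) to the source $(d/\gamma,\sigma,\sigma)$ with weight one and $\tau^2=(1-\gamma^2)\sigma^2$.

**Lemma A.1.** *If $U(\gamma)$ holds, every state pair has $|d|\le1/\gamma$.*

*Proof.* Suppose that $p=(D,\sigma,\sigma')$ is a state pair with $\gamma D>1$, and let $\bar p$ be its swap. We first produce any source $(d,r,r)$ from $p$ and $\bar p$ by (P1).

For $d\ge0$, put $w=d/(\gamma D(1-1/N))$. Use $N^2$ copies of $p$, each with weight $w/N^2$, and one copy of $\bar p$ with weight $w/N$. The mean difference is $d$. The contributed variance is $\gamma^2w^2(\sigma^2+\sigma'^2)/N^2$ in *both* runs. For large $N$, the total weight $w(1+1/N)$ is at most one and this variance is below $r^2$. A suitable $\tau>0$ then gives exactly $(d,r,r)$. For $d<0$, exchange $p$ and $\bar p$.

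Fix finite derivation trees for $p$ and $\bar p$, and choose $N$ large enough for all their sources. Build a problem from $N^2$ disjoint copies of each tree. State pairs become states, and applications of (P1) become actions. Each source becomes a state with one action, which leads to the roots as just described.

Choose rewards so that the first run has the means prescribed in (P2), and mean zero at states with one action. Each of the two runs then satisfies every equation in $x=F_Gx$. They differ because $D\ne0$, which contradicts $U(\gamma)$. $\square$

The next two lemmas convert differences of means into differences of scales, and back.

**Lemma A.2.** *If $U(\gamma)$ holds, there is $\rho>0$ such that $(d,\sigma,\sigma')$ is an action pair whenever $|d|\le\rho$, $|\sigma-\sigma'|\le\rho$ and $5/6\le\sigma/\sigma'\le6/5$.*

*Proof.* Fix input scales with $\sigma_1=3$ and $\sigma_2=1/2$. By (D), there are mean vectors $\mu^0$ and $\mu^1$ whose output scales are above $2$ and below $1$, respectively. Put $K=\|\mu^1-\mu^0\|_\infty$.

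Divide the segment from $\mu^0$ to $\mu^1$ into $N$ equal steps. The output scale, clipped to $[1,2]$, drops by at least $1/N$ at some step. The unclipped scales $r_N,r_N'$ at the two ends of this step satisfy

$$r_N^2-r_N'^2\ge2/N,\qquad r_N'<2.$$

Multiply both input configurations by $\beta=\gamma N/K$. Their means now differ by at most $\gamma$, so they form action pairs. By (E) and (P2), there is a state pair $q=(d_N,\beta r_N,\beta r_N')$. Lemma A.1 gives $|d_N|\le1/\gamma$.

Set $\rho=\min\{\gamma/4,\gamma^3/(16K)\}$, and take $(d,\sigma,\sigma')$ as in the statement. We may assume $\sigma>\sigma'$. Let $\Delta=\sigma^2-\sigma'^2$ and $N=\lfloor\sigma'^2/(2\Delta)\rfloor$. The ratio bound gives $N\ge1$, and hence $N\ge\sigma'^2/(4\Delta)$. Define $w>0$ by $(\gamma w\beta)^2(r_N^2-r_N'^2)=\Delta$. Then

$$(\gamma w\beta r_N')^2<2N\Delta\le\sigma'^2,\qquad w^2\le\frac{K^2\Delta}{2\gamma^4N}\le\frac{2K^2\Delta^2}{\gamma^4\sigma'^2}.$$

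Since $\Delta/\sigma'\le2.2(\sigma-\sigma')$, we get $w\le4K\rho/\gamma^2\le\gamma/4$.

Apply (P1) with weight $w$ on $q$ and weight $1/2$ on $(d_0,\eta,\eta)$, where $d_0=2(d/\gamma-wd_N)$. This is a source because $|d_0|\le1$. The resulting mean difference is $d$. Choose $\tau,\eta>0$ so that the second variance is $\sigma'^2$. The first is then $\sigma'^2+\Delta=\sigma^2$. $\square$

**Lemma A.3.** *If $U(\gamma)$ holds and $G$ is not blind, then $|\sigma-\sigma'|$ is bounded over all state pairs.*

*Proof.* Changing one scale at a time, we find an action $a$ and fixed values of all other inputs such that the output mean $f(r)$ is a nonconstant function of $\sigma_a=r$. Choose $r_0<r_1$ with $\kappa=|f(r_1)-f(r_0)|>0$, and let $\ell=\log(r_1/r_0)$.

Let $(d,\sigma,\sigma')$ be a state pair with $\sigma>\sigma'$, and put $N=\lfloor\ell/\log(\sigma/\sigma')\rfloor+1$. Using $\log(\sigma/\sigma')\ge1-\sigma'/\sigma$, we have

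$$e^{\ell/N}<\sigma/\sigma',\qquad N\le(\ell+1)\frac{\sigma}{\sigma-\sigma'}.$$

Apply (P1) with weight $\gamma/2$ on this pair and weight $1/2$ on $(-\gamma d,\eta,\eta)$, which is a source by Lemma A.1. The mean difference cancels. The variances are $v+\gamma^4\sigma^2/4$ and $v+\gamma^4\sigma'^2/4$, where $v>0$ can be chosen freely. A suitable $v$ gives an action pair $(0,\tilde\sigma,\tilde\sigma e^{-\ell/N})$ with $\tilde\sigma\ge\gamma^2\sigma/2$.

On the geometric grid with $N$ steps from $r_0$ to $r_1$, some point $r$ has $|f(r)-f(re^{-\ell/N})|\ge\kappa/N$. Multiply the corresponding configurations by $\tilde\sigma/r$ and apply (P2), using the new pair for action $a$. Lemma A.1 gives

$$\frac1\gamma\ge\frac{\tilde\sigma\kappa}{r_1N}\ge\frac{\gamma^2\kappa\,(\sigma-\sigma')}{2r_1(\ell+1)}.\qquad\square$$

**Proof of Theorem 4.1.** (a) Choose $\gamma_1\ge\gamma/\theta$ such that $U(\gamma_1)$ holds, and form all pairs at discount $\gamma_1$. By Lemmas A.1 and A.3, the two points of any state pair are within some distance $C_0$.

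Consider a problem with discount $\gamma$. Let $x\ne x'$ have all corresponding scale ratios in $[5/6,6/5]$, and put

$$\beta_k=\frac{\rho\,(\gamma_1/\gamma)^k}{\|x-x'\|}.$$

We claim that corresponding coordinates of $\beta_kF_G^kx$ and $\beta_kF_G^kx'$ form action pairs. For $k=0$ this is Lemma A.2. If the claim holds at $k$, then (E) and (P2) show that the rescaled state values form state pairs. Since $\beta_{k+1}\gamma=\beta_k\gamma_1$, property (P1) with noise $\beta_{k+1}\tau_{sa}$ gives the claim at $k+1$. Therefore

$$\|F_G^kx-F_G^kx'\|\le C_0/\beta_k\le(C_0/\rho)\,\theta^k\|x-x'\|.$$

Subdividing the segment from $x$ to $x'$ removes the restriction on ratios. The same argument with a single application of (P2) shows that $G$ is Lipschitz.

The closed set $\{x:\sigma_{sa}\ge\tau_{sa}\text{ for all }s,a\}$ contains the range of $F_G$, and a power of $F_G$ is a contraction on it. Let $x^*$ be the unique fixed point of that power. Then $F_Gx^*$ is also fixed by it, so $F_Gx^*=x^*$. Taking $x'=x^*$ above proves convergence.

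(b) By the definition of $\gamma_G$, some problem has fixed points $x\ne x'$. Take two copies of it, and redirect each transition to the other copy. Then $(x,x)$ and $(x',x')$ are fixed, and $(x,x')$ has period two. $\square$

### A.2 The Characterization

For two points with $d=\mu'-\mu$, the interval order can be written as

$$d\ge c_+(\sigma-\sigma')^++c_-(\sigma'-\sigma)^+.\tag{4}$$

**Proof of Theorem 4.2.** Condition 1 implies condition 2.

*Condition 3 implies condition 1.* The derivative of the scale in (1) with respect to $\nu_{s'}$ lies in $[0,\gamma T_{sas'}]$. Two inputs to (1) therefore give output scales with

$$\sigma_{sa}-\sigma_{sa}'\le\gamma\sum_{s'}T_{sas'}(\nu_{s'}-\nu_{s'}')^+,$$

and likewise with the two inputs exchanged. Together with (4) and the monotonicity of $G$, this shows that $F_G$ preserves $\preceq$ coordinatewise.

If $\|x-x'\|_c\le b$, then $x\preceq x'+b\mathbf e$. By (E),

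$$F_Gx\preceq F_G(x'+b\mathbf e)\preceq F_Gx'+\gamma b\mathbf e.$$

By symmetry, $F_G$ is a $\gamma$-contraction. Banach's theorem on $\{\sigma_{sa}\ge\tau_{sa}\}$ gives soundness. This part applies to blind rules too.

*Condition 2 implies condition 3.* By Theorem 4.1, $G$ is continuous. A *link* is a map $\mathcal X\to\mathcal X$ obtained from $G$ by fixing all arguments but one. A *chain* is a composition of finitely many links, possibly none. Call $(x,x')$ *positive* if

$$x=H(y),\qquad x'=H(y+t\mathbf e)$$

for some chain $H$, some $y\in\mathcal X$ and some $t\ge0$. Positivity is preserved by links. By (E), it is also preserved by a common rescaling or a common shift of the means.

**Step 1: every positive pair has $d\ge0$.** Suppose that $d<0$ for a chain with $n$ links. Rescale so that $t=2$, and subtract one from every mean in the second run. The initial argument now has difference $+1$, every fixed argument has difference $-1$, and the output has difference $d-1<-1$.

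Multiply all arguments of the $k$-th link by $\gamma^k$. The initial argument and all fixed arguments become action pairs. Passing from one link to the next is an instance of (P1) with weight one and $\tau=0$. By continuity, small positive values of $\tau$ give state pairs with mean difference arbitrarily close to $\gamma^n(d-1)$. For $\gamma$ close to one, this contradicts Lemma A.1.

**Step 2: the order.** Take $\sigma_1\ne\sigma_2$ and a configuration in which action 2 is far ahead of all others. Raise $\mu_1$ until action 1 is far ahead. By (D) and (E), the output scale moves from near $\sigma_2$ to near $\sigma_1$. Hence there are positive pairs with $\sigma>\sigma'$, and others with $\sigma<\sigma'$. Taking infima over positive pairs, define

$$c_+=\inf_{\sigma>\sigma'}\frac d{\sigma-\sigma'},\qquad c_-=\inf_{\sigma<\sigma'}\frac d{\sigma'-\sigma}.$$

Both lie in $[0,\infty)$ by Step 1. By (4), every positive pair satisfies $x\preceq x'$.

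**Step 3: every link $H$ is monotone.** Let $y=(\mu,\sigma)\preceq y'=(\mu',\sigma')$. If $\sigma=\sigma'$, the pair is positive, so $H(y)\preceq H(y')$. Suppose that $\sigma>\sigma'$, and fix $\delta>0$.

There is a positive pair whose mean increase is less than $c_++\delta$ times its scale decrease. Divide its increment $t$ into $N$ equal parts. At least one of the resulting positive pairs satisfies the same strict inequality. By Step 1, its scale decreases, say by the factor $r_N<1$. Continuity gives $r_N\to1$ as $N\to\infty$.

Rescaled and shifted copies of this pair form a sequence $y=y_0,y_1,\dots$ in which consecutive points are positive and $y_j$ has scale $\sigma r_N^j$. Stop at the last $k$ with $\sigma r_N^k\ge\sigma'$. The mean of $y_k$ is at most

$$\mu+(c_++\delta)(\sigma-\sigma')\le\mu'+\delta(\sigma-\sigma').$$

One more positive pair raises the mean to the right-hand side, giving a point $y_{k+1}$. Applying $H$ to each consecutive pair yields $H(y)\preceq H(y_{k+1})$. Let $N\to\infty$ and then $\delta\to0$ to obtain $H(y)\preceq H(y')$. The case $\sigma<\sigma'$ is the same, with $c_-$ and increasing scales.

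Changing one argument at a time shows that $G$ is monotone.

**Step 4: the upper endpoint.** Let $u(\mu,\sigma)=\mu+c_+\sigma$ and $b=\max_au(x_a)$. For $0<r\le\min_a\sigma_a$, we have $x_a\preceq(b,r)$ for all $a$. Monotonicity and (E) give

$$u(G(x))\le b+r\,u\big(G((0,1),\dots,(0,1))\big).$$

Letting $r\to0$ gives $u(G(x))\le b$. Conversely, lower all means except that of action $a$ to $-\infty$. Monotonicity and (D) give $u(G(x))\ge u(x_a)$. Thus (2) holds with $c=c_+$. If $c_+=0$, then $m=\max_a\mu_a$ and $G$ is blind. Hence $c_+>0$. $\square$

**Proof of Theorem 4.3.** If $G$ is not blind, this is Step 4 above. Otherwise write $m=m(\mu)$. If $\mu_a$ is the unique largest mean, then (E) and (D) give

$$m(\mu)-\mu_a=t^{-1}m\big(t(\mu-\mu_a\mathbf 1)\big)\to0\qquad(t\to\infty).$$

Lemma A.1 and (E) give $|m(\mu)-m(\mu')|\le\gamma^{-2}\|\mu-\mu'\|_\infty$. Hence $m=\max_a\mu_a$ at ties as well, which is (2) with $c=0$. $\square$

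**Proof of Corollary 4.4.** The operator (1) depends on $\gamma$ and $T$ only through $\gamma T$. Non-uniqueness at one discount therefore implies non-uniqueness at all larger ones. It suffices to contradict uniqueness on all problems.

(a) Along the stated path, (2) reads $m+c\nu=c+\max(t,0)$, which is not differentiable at zero.

The three examples satisfy (E). Moment matching and the weighted rule are smooth, and they satisfy (D) by Gaussian tail bounds. The Laplace rule satisfies (D) because, in that limit, the density of the maximum and its first two derivatives converge uniformly to those of $X_a$. At $t=0$, the density is $A\phi\Phi^{A-1}$, whose logarithm has second derivative at most $-1$. Its mode is thus unique and nondegenerate. For small $t$, all global modes lie near it, and the implicit function theorem gives differentiability.

(b) Such a rule is not blind, so uniqueness would make it monotone. Moving $x_1$ in the direction $(c_+,-1)$ would then give $\partial m/\partial\sigma_1\le c_+\,\partial m/\partial\mu_1$.

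Take $x_1=(-t,1)$ and $x_a=(0,1)$ for $a>1$. With $g$ standard normal and $\psi(g)=\Phi(g-t)^{A-1}$, the two derivatives are $\mathbb E[g\psi]$ and $\mathbb E[\psi]$. Integration by parts and the inequality $\phi(y)\ge-y\Phi(y)$ give

$$\mathbb E[g\psi]=\mathbb E[\psi']\ge(A-1)\,\mathbb E[(t-g)\psi].$$

Hence $c_+\ge t(A-1)/A$ for every $t$, which is impossible. $\square$

**Proof of Proposition 6.1.** We have $\nu>0$ because $\tilde g_a\le c$, with strict inequality for all $a$ on an event of positive probability. Property (E) is immediate. Property (D) holds because the $\tilde g_a$ are bounded and centered.

Take $c_+=c$ and $c_-=0$. The upper endpoint $m+c\nu=\max_a(\mu_a+c\sigma_a)$ is monotone. For the lower endpoint $m$, let one argument increase from $(\mu,\sigma)$ to $(\mu',\sigma')$ in the interval order.

- If $\sigma'\le\sigma$, then $\mu+\sigma\tilde g\le\mu'+\sigma'\tilde g$ pointwise.
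- If $\sigma'>\sigma$, use that $\mu'\ge\mu$ and that the formula for $m$ is even and convex in each scale, hence nondecreasing for positive scales.

So Theorem 4.2 applies. Finally, clipping changes the expected maximum by at most $\sum_a\sigma_a\mathbb E(|g|-c)^+\le2A\phi(c)\max_a\sigma_a$. $\square$

### A.3 Moment Matching

In this section Gaussians may be degenerate. For Gaussian laws $P,P'$, let $\mathrm{dist}(P,P')$ be the infimum of $\max_i\|Q_i-Q_i'\|_{L^2}$ over jointly Gaussian couplings. Gaussian couplings can be glued, and any coupling can be replaced by a Gaussian one with the same first two moments. Thus $\mathrm{dist}$ is a metric equivalent to $W_2$, and it is complete on Gaussians. On mean-field Gaussians it equals $\|x-x'\|$.

**Lemma A.4.** *Both operators are $(\gamma/\underline\gamma_A)$-Lipschitz for $\mathrm{dist}$.*

*Proof.* Take a jointly Gaussian coupling with $\|Q_i-Q_i'\|_{L^2}\le r$ for all $i$. Then $|Q_i-Q_i'|^2\le r^2(1+g_i^2)$ for standard normals $g_i$, which may be dependent. Jensen's inequality and $\mathbb Ee^{g^2/4}=\sqrt2$ give $\mathbb E\max_{a\le A}g_a^2\le4\log(\sqrt2A)$. Bounding the maximum by a sum gives a second estimate, so

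$$\mathbb E\max_a|Q_{sa}-Q_{sa}'|^2\le r^2\min\{A,\ 3+4\log A\}.$$

As in [1], use the same noise in $Y=BQ+\epsilon$ and $Y'=BQ'+\epsilon$. Then $\|Y_i-Y_i'\|_{L^2}\le\gamma r/\underline\gamma_A$.

For the full operator, replace $(Y,Y')$ by the Gaussian with the same first two moments. For the diagonal operator, use that the Euclidean distance between the mean–scale points of $Y_i$ and $Y_i'$ is at most $\|Y_i-Y_i'\|_{L^2}$. $\square$

Next we construct an amplifier. Consider a complete $A$-ary tree of depth $n$ in which every internal node applies moment matching to its children. Leaf $\ell$ holds $(\mu_\ell+\varepsilon_\ell t,\sigma_\ell)$, with $\varepsilon_\ell\in\{-1,1\}$. Let $f(t)$ be the mean at the root.

**Lemma A.5.** *If $\gamma>\overline\gamma_A$, then $\gamma^nf'(0)$ is unbounded above over such trees.*

*Proof.* Let $\mathcal K_n\subset\mathbb R^2$ be the closure of the set of derivatives of the root value at $t=0$. Thus $\mathcal K_0=\{\pm\mathbf e\}$.

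By (E), a common rescaling and shift of the base points $(\mu_\ell,\sigma_\ell)$ moves the root's base point anywhere in $\mathcal X$ without changing its derivative. Reversing all signs negates the derivative. Let $J_a(x)$ be the Jacobian of $G$ in its $a$-th argument. It follows that every matrix $\sum_a\pm J_a(x)$, and every limit of such matrices, maps $\mathcal K_n$ into $\mathcal K_{n+1}$.

For $V=\max_a(\mu_a+\sigma_ag_a)$, the derivatives are

$$\dot m=\mathbb E\dot V,\qquad \dot\nu=\frac{\mathrm{Cov}(V,\dot V)}{\nu},\qquad \dot V=\sum_a\mathbf 1\{a\text{ attains the maximum}\}(\dot\mu_a+\dot\sigma_ag_a).$$

By dominated convergence, we may remove unused actions by sending their means to $-\infty$, and we may let one scale tend to zero. We use two configurations.

*Two standard normal actions, both with sign $+$.* Their maximum has mean $\pi^{-1/2}$ and variance $1-1/\pi$, so the matrix is

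$$M_0=\begin{pmatrix}1&\pi^{-1/2}\\0&\sqrt{1-1/\pi}\end{pmatrix}.$$

*$k$ standard normal actions with sign $+$, and a constant action $b$ with sign $-$.* Let $Y=\max_{a\le k}g_a$, $p=\mathbb P(Y>b)$ and $W=(Y-b)^+$. Then $\nu^2=\mathrm{Var}\,W$. Put $\kappa=(1-p)\mathbb EW/\nu$. Since $Y\mathbf 1_{Y>b}=W+b\mathbf 1_{Y>b}$, the matrix is

$$M(k,b)=\begin{pmatrix}2p-1&\mathbb E[Y\mathbf 1_{Y>b}]\\2\kappa&\nu+b\kappa\end{pmatrix}.$$

First take $k=1$ and $b=-3/4$. The values $\Phi(3/4)=0.773372\ldots$ and $\phi(3/4)=0.301137\ldots$ give

$$\mathbb EW=\tfrac34\Phi(\tfrac34)+\phi(\tfrac34)=0.88116\ldots,\qquad \mathbb EW^2=\tfrac{25}{16}\Phi(\tfrac34)+\tfrac34\phi(\tfrac34)=1.43424\ldots$$

Hence $\nu=0.8110\ldots$ and $\kappa=0.2462\ldots$. Entrywise,

$$M_1:=M(1,-\tfrac34)\ge\begin{pmatrix}0.546&0.301\\0.492&0.626\end{pmatrix},\qquad M_0\ge\begin{pmatrix}1&0.564\\0&0.825\end{pmatrix}.$$

For $v=(1,\,0.35)^\top$, this gives $M_0^2M_1v\ge(1.383,\,0.4839)^\top\ge1.38\,v$. The vector $M_0^2M_1\mathbf e$ has positive entries. Thus the first coordinate of $(M_0^2M_1)^j\mathbf e\in\mathcal K_{3j}$ is at least a positive constant times $1.38^j$. This proves the lemma for $\gamma>1.38^{-1/3}$.

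Now let $A\ge3$, and take $k=A-1$ and $b=b_A>0$, so that $p=1/2$. The density of $Y$ is log-concave. Hence the survival function $S$ of $W$ given $W>0$ is log-concave, and $S(x+y)\le S(x)S(y)$ for $x,y\ge0$. Integrating gives

$$\mathbb E[W^2\mid W>0]\le2\,\mathbb E[W\mid W>0]^2.$$

It follows that $\nu^2\le3(\mathbb EW)^2$, so $\kappa\ge1/(2\sqrt3)$. The matrix $M(A-1,b_A)$ is nonnegative, has positive off-diagonal entries, and has lower right entry at least $b_A/(2\sqrt3)$. Its powers prove the lemma for $\gamma>2\sqrt3/b_A$. $\square$

We need three published facts.

1. For jointly Gaussian vectors $X$ and $Y$,
$$\mathrm{Cov}\big(\max_aX_a,\max_bY_b\big)\le\max_{a,b}\mathrm{Cov}(X_a,Y_b).\tag{5}$$
This follows from the identity $\mathrm{Cov}(f(Z),g(Z))=\int_0^1\mathbb E[\nabla f(Z)^\top\Sigma\nabla g(Z_t)]\,dt$ [19]. Here $Z,Z'$ are independent $\mathcal N(0,\Sigma)$ vectors and $Z_t=tZ+\sqrt{1-t^2}Z'$. Apply it to log-sum-exp approximations of the two maxima, whose gradients are probability vectors.

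2. For positive semidefinite matrices, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ is at most the trace norm of $\Sigma-\Sigma'$ [20]. In a fixed dimension, entrywise errors of at most $\delta\le1$ in means and covariances therefore give $\mathrm{dist}=O(\sqrt\delta)$.

3. An instance of Pure-Circuit is a set of nodes, each of which is the output of exactly one NOR or PURIFY gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be a bit, and both must equal the input if it is a bit. This problem is PPAD-complete [18, Theorem 2.1].

**Proof of Theorem 5.1.** Part (a) follows from Lemma A.4. For (b) and (c), let $h(z)=\min\{1,\max\{0,z\}\}$. We simulate a system of equations

$$y_i=h(z_i),\qquad z_i=b_i+\sum_jw_{ij}y_j.$$

The coefficients come from a fixed finite set of integers, each equation has at most two inputs, and $1\le\sum_j|w_{ij}|\le6$. Variable $i$ is represented by two states $i^+,i^-$ with one action each, called its *rails*. Its value $y_i$ is the difference of their means.

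**Step 1: one equation with deterministic inputs.** We build a layered gadget whose layer zero consists of the input rails. Every action leads to the preceding layer with probability one. Rewards and noise levels are zero unless specified. Drop the index $i$, and put $w_*=\sum_j|w_j|$ and $\alpha=\gamma/w_*$.

Layer 1 has two states $p^\pm$ with one action each. With probability $|w_j|/w_*$, state $p^+$ moves to the rail of $j$ that has the sign of $w_j$, and state $p^-$ moves to the opposite rail. State $p^+$ has reward $\alpha b$. Their values differ by $\alpha z$.

Layer 2 has two states $q^\pm$, each of which chooses between moving to $p^+$ and moving to $p^-$. If $A>2$, we duplicate one of these actions. At $q^-$, moving to $p^+$ has reward $-\gamma\alpha$. Since $z^+-(z-1)^+=h(z)$, the two values have the form $\bar q\pm\gamma\alpha h(z)/2$.

Above this layer, place a tree from Lemma A.5 with $\gamma^nf'(0)\ge12/\gamma^3$. Its internal nodes are states, and its leaves are actions. Leaf $\ell$ has reward $\gamma\Lambda\mu_\ell$ and noise level $\gamma\Lambda\sigma_\ell$. It moves to $q^\pm$ with probability $(1\pm\omega\varepsilon_\ell)/2$. All other actions of the tree move to the corresponding child.

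Disjoint subtrees are independent, so the diagonal and the full computation agree. By (E), the root mean is

$$\gamma^n\big[\bar q+\Lambda f(t/\Lambda)\big],\qquad t=\omega\gamma\alpha h(z)/2.$$

Beside the tree, place a path of $n$ states with one action each. Its lowest state moves to $q^\pm$ with equal probability, and its top state has reward $\gamma^n\Lambda f(0)$. The root and the top of the path are the positive and negative outputs of the gadget.

The term $\bar q$ cancels in the difference of the output means, and $t$ is bounded. As $\Lambda\to\infty$, this difference therefore converges to $\gamma^nf'(0)t$, uniformly over *all* input values. Some $\omega\in(0,1]$ makes the limit equal to $h(z)/\gamma$. Fix $\Lambda$ so large that $\gamma$ times the difference is within $0.04$ of $h(z)$. For rational $\gamma$, rounding the parameters to rationals keeps this error below $0.05$.

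**Step 2: keeping the rail variances small.** Use $N$ copies of the gadget for each equation, all reading the same input rails. Rail $i^\pm$ moves uniformly to the corresponding outputs of these copies. Replace every zero noise level, including those of the rails, by $\eta\in(0,1]$. Let $\bar\tau$ bound all noise levels, independently of $N$ and $\eta$.

Consider a $\delta$-fixed point with $\delta\le1$. By (5), all its variances are at most $\bar v=(\bar\tau^2+1)/(1-\gamma^2)$. Let $v$ be the largest rail variance. By (5) and induction, Q-values in layer $j$ of two different copies have covariance at most $v+j\delta$. Averaging the outputs gives

$$v\le\eta^2+\bar v/N+\gamma^2v+(n+3)\delta.\tag{6}$$

Hence $v\le v_0:=(\eta^2+\bar v/N+(n+3)\delta)/(1-\gamma^2)$. The same bound holds for the diagonal operator, where the cross terms vanish.

Now compare one copy of a gadget with the computation of Step 1 at the same input means. The input laws are within distance $\sqrt{v_0}$. By the proof of Lemma A.4 and fact 2, each layer multiplies the distance by at most $\sqrt A$ and adds $O(\eta+\sqrt\delta)$. The constants depend only on the gadget, and not on $N$, the input means or the number of equations. We can therefore fix $N$ large and $\eta,\delta$ small so that $v_0\le1$ and

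$$|y_i-h(z_i)|\le0.1\qquad\text{for all }i.\tag{7}$$

**Step 3: hardness.** Given a Pure-Circuit instance, use $z=2-3(y_j+y_k)$ for a NOR gate with inputs $j,k$. Use $z=4y_j-1$ and $z=4y_j-2$ for the two outputs of a PURIFY gate with input $j$. Decode $y\le0.1$ as $0$, $y\ge0.9$ as $1$, and all other values as $\bot$.

By (7), every $y_i$ lies in $[-0.1,1.1]$. At a NOR gate, two zeros give $z\ge1.4$, while an input equal to one gives $z\le-0.4$. At a PURIFY gate, a bit is copied to both outputs. Moreover, the first output is $1$ if $y_j\ge1/2$, and the second is $0$ if $y_j\le1/2$.

Every $\delta$-fixed point thus solves the instance. The number of states is linear in the number of gates, and all parameters come from a fixed finite set. This proves (c).

**Step 4: two fixed points and oscillation.** Use a single variable. The layers now form a cycle of length $n+3$. Let $\Psi$ be the continuous map that carries a Gaussian law on the two rails once around this cycle. The estimates behind (6) and (7) show that $\Psi$ preserves the variance bound $v_0$, and that under this bound it sends $y$ to within $0.1$ of $h(z)$. It also preserves a sufficiently large box of means, because each backup increases the largest absolute mean by at most a constant after discounting it by $\gamma$.

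Take $z=4y-2$. Within these bounds, the sets $\{|y|\le0.1\}$ and $\{|y-1|\le0.1\}$ are disjoint, compact, convex in the mean and covariance, and invariant under $\Psi$. By Brouwer's theorem, each contains a fixed point of $\Psi$. Propagating it through the layers, and taking different layers independent, gives a fixed point of the operator.

Finally, take $z=2-4y$. Then $\Psi$ maps each of the two ranges of $y$ into the other. The iterates fail to converge from every initialization with $|y|<0.1$ and rail variances below $v_0$. This proves (b). $\square$
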